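# A short proof of the iteration bound for the central region method in linear programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

The central region method of Sturm and Zhang is a primal-dual interior point method whose targets lie in a wide convex cone of centers. It needs $\mathcal O(\sqrt nL)$ iterations when its parameters are fixed, the initial duality gap is $2^{\mathcal O(L)}$, each direction is at most a constant times as long as the iterate, and each direction meets the cone after a step $t_L$ with $t_L/(1-t_L)=\mathcal O(1/\sqrt n)$.

This paper gives a short, self-contained proof of that theorem. The new iterate is a geometric mean of two vectors, and we compare it with their arithmetic mean. The latter moves along a straight line, on which the distance to the cone is a convex function. The resulting bound on the step length is never weaker than the original one.

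**Key words:** Linear programming, primal-dual interior point method, central region, wide neighborhood, iteration bound.

## 1. Introduction

Let $A$ be a matrix with $n\ge 2$ columns, and consider the dual pair of linear programs

$$\text{(P)}\quad \min\{c^{\mathrm T}x \mid Ax=b,\ x\ge 0\},\qquad\qquad \text{(D)}\quad \max\{b^{\mathrm T}y\mid A^{\mathrm T}y+s=c,\ s\ge 0\}.$$

We suppose that a feasible pair with $x>0$ and $s>0$ exists. In statements involving $L$, the data are integers and $L$ is their bit size.

The classical path-following methods take $\mathcal O(nL)$ iterations in a wide neighborhood of the central path [5] and $\mathcal O(\sqrt nL)$ iterations in a narrow one [6]; see also [7]. Sturm and Zhang [10] obtained the second bound in a wide neighborhood by allowing targets anywhere in a *central region*. Their main result, Theorem 4.1 of [10], covers every choice of directions that meets two size conditions.

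The proof in [10] rests on a lower bound for the step length, derived in two stages. It first estimates the angle between an auxiliary curve and the projection of the iterate on the central region. It then transfers that estimate to the true trajectory. Each stage expands a square root and bounds a squared sine, and the derivation takes seven lemmas.

We show that the auxiliary curve, the projection and the expansions can all be dropped. Along the tangent line of the trajectory, convexity of the distance to the central region gives a gain that is linear in the step length. The trajectory differs from its tangent by a quadratic amount. Comparing these two quantities proves the step length bound. No result of [10] is assumed.

The ingredients have precedents. Weighing a linear gain against a quadratic loss is the usual pattern of adaptive step analysis [7]. The interpretation of the tangent line as a line of targets comes from Jansen, Roos, Terlaky and Vial [3]. The inequality between the two means is recorded in [10], though its convergence proof does not use it. The exact identity behind that inequality is familiar from the analysis of full Newton steps; see [8] and especially Darvay [2]. Ai and Zhang [1] use convexity of a proximity measure in a similar spirit, for a different neighborhood and algorithm. Our contribution is to combine these devices so that they handle all the directions allowed in [10].

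Our comparisons and numbering refer to the May 1995 version of [10]. The method is also treated in the journal version and in Sturm's chapter [9], whose texts were not available to us.

Section 2 describes the neighborhood and Section 3 states the algorithm. The convergence proof is in Section 4. Section 5 comments on the constants and the hypotheses.

As to notation, $e$ is the vector of ones, $e_i$ is the $i$-th unit vector, and $\|\cdot\|$ is the Euclidean norm. Inequalities between vectors hold componentwise. The angle $\angle(f,z)\in[0,\pi]$ between nonzero vectors is the spherical distance between their directions, so it satisfies the triangle inequality.

### 1.1. Directions and trajectories in the $v$-space

For a positive feasible pair $(x,s)$, put $v_i=\sqrt{x_is_i}$ and $D=\operatorname{diag}(\sqrt{x_i/s_i})$. The duality gap is $x^{\mathrm T}s=\|v\|^2$. A *direction* is a vector $p$ with

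$$v^{\mathrm T}p=-\|v\|^2. \tag{1}$$

Decompose it orthogonally as $p=p_x+p_s$, with $p_x$ in the kernel of $AD$ and $p_s$ in the range of $DA^{\mathrm T}$. Set $\Delta x=Dp_x$ and $\Delta s=D^{-1}p_s$. A step of length $t$ preserves the linear equations and leads to

$$x+t\Delta x=D(v+tp_x),\qquad s+t\Delta s=D^{-1}(v+tp_s).$$

The step is *feasible* if both vectors are nonnegative. The new point in the $v$-space is then given by

$$v_i(t)=\sqrt{(v+tp_x)_i\,(v+tp_s)_i},\qquad i=1,\dots,n.$$

By (1) and $p_x\perp p_s$, the new duality gap is

$$\|v(t)\|^2=(1-t)\|v\|^2. \tag{2}$$

## 2. The central region and the distance to it

### 2.1. Definitions

Fix $\theta\in(0,1]$ and $\beta\in(0,1)$. The central region is the closed convex cone

$$\mathcal C=\mathcal C(\theta)=\{f\in\Re^n\mid f\ge \theta\|f\|e/\sqrt n\}.$$

Define $r=\sqrt{n-\theta^2}/\theta$ and the acute angles $\alpha$ and $\delta$ by

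$$\tan\alpha=r,\qquad \tan\delta=\beta/r .$$

Then $\cos\alpha=\theta/\sqrt n$, so a nonzero $f$ lies in $\mathcal C$ exactly when $\angle(e_i,f)\le\alpha$ for all $i$. The neighborhood $\mathcal N=\mathcal N(\theta,\beta)$ of [10] consists of the vectors $z\ge0$ with $\angle(f,z)\le\delta$ for some nonzero $f\in\mathcal C$. We include $z=0$, which corresponds to an optimal pair.

Let

$$\rho(z):=\min_{f\in\mathcal C}\|z-f\|.$$

As the distance to a convex set, $\rho$ is convex and has Lipschitz constant 1. For nonzero $z,f\ge 0$, the distance from $z$ to the ray through $f$ is $\|z\|\sin\angle(f,z)$. Hence

$$\mathcal N=\{z\ge 0\mid \rho(z)\le\sigma\|z\|\},\qquad \sigma:=\sin\delta. \tag{3}$$

### 2.2. A lower bound on the components

The following fact is Theorem 2.1 of [10]. Here it follows from the triangle inequality.

**Lemma 2.1.** *Let $\eta:=(1-\beta)\cos\alpha\cos\delta$. Every $z\in\mathcal N$ satisfies $z\ge\eta\|z\|e$.*

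**Proof:** Let $z\neq0$, and take a nonzero $f\in\mathcal C$ with $\angle(f,z)\le\delta$. Then $\angle(e_i,z)\le\alpha+\delta<\pi$, so

$$\frac{z_i}{\|z\|}\ge\cos(\alpha+\delta)=(1-\tan\alpha\tan\delta)\cos\alpha\cos\delta=\eta. \qquad\square$$

Since $n\ge 2$, we have $1\le r\le\sqrt n/\theta$, and therefore $\cos\delta\ge1/\sqrt2$. Using $\sigma=(\beta/r)\cos\delta$, we get

$$\sigma\ge\frac{\beta\theta}{\sqrt{2n}},\qquad \eta\ge\frac{(1-\beta)\theta}{\sqrt{2n}}. \tag{4}$$

## 3. The generic algorithm

Call a step length $t\geq 0$ *admissible* if it is feasible and $v(t)\in\mathcal N$. Let $t(\theta,\beta)$ be the largest $t$ such that every step length in $[0,t]$ is admissible. For a direction whose ray $v+tp$, $t\ge0$, meets $\mathcal C$, write

$$t_L:=\min\{t\ge0\mid v+tp\in\mathcal C\}.$$

**Algorithm 1** (Sturm and Zhang [10]). *Start from a positive feasible pair with $v\in\mathcal N$, and repeat the following steps.*

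**Step 1.** *Stop if an optimal pair can be obtained from $(x,s)$.*

**Step 2.** *Select any direction $p$ for which $t_L$ exists and $t_L<1$.*

**Step 3.** *Select any admissible $t\ge\frac12t(\theta,\beta)$.*

**Step 4.** *Replace $(x,s)$ by $(x+t\Delta x,\ s+t\Delta s)$.*

By (2), an admissible step has $t\le1$, and $t=1$ gives an optimal pair. If $t<1$, then $v(t)\ne0$, and the new pair is positive by Lemma 2.1. The iteration can therefore continue.

Step 1 relies, as in [10], on the standard rounding theorem (see [4, 6]): there is an absolute constant $c_0$ such that an optimal pair can be computed in polynomial time from any feasible pair with $x^{\mathrm T}s\le2^{-c_0L}$. The algorithm thus stops at the latest when the gap reaches this level.

## 4. Convergence of the algorithm

Fix a nonzero iterate $v\in\mathcal N$ and a direction $p$ as in Step 2. Dividing $v$ and $p$ by $\|v\|$ changes neither $t_L$ nor the admissible steps. In Sections 4.1 and 4.2 we therefore assume that $\|v\|=1$. Then (1) gives $\|p\|\ge1$. Put

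$$w(t):=v+\tfrac t2\,p .$$

### 4.1. The trajectory and its tangent

**Lemma 4.1.** *If $0\le t\|p\|\le\eta/2$, then the step $t$ is feasible and*

$$\|w(t)-v(t)\|\le\frac{t^2\|p\|^2}{4\eta}.$$

**Proof:** Let $q=p_x-p_s$. Orthogonality gives $\|q\|=\|p\|$ and $\|p_x\|,\|p_s\|\le\|p\|$. By Lemma 2.1, all components of $v+tp_x$ and $v+tp_s$ are at least $\eta/2$, so the step is feasible. The same lower bound holds for their arithmetic mean $w(t)$ and their geometric mean $v(t)$. Since $w_i(t)^2-v_i(t)^2=t^2q_i^2/4$,

$$0\le w_i(t)-v_i(t)=\frac{t^2q_i^2}{4\,(w_i(t)+v_i(t))}\le\frac{t^2q_i^2}{4\eta}.$$

Sum over $i$, and bound the Euclidean norm by the $\ell_1$ norm. $\square$

### 4.2. The step length

**Lemma 4.2.** *We have*

$$t(\theta,\beta)\ \ge\ \bar t:=\min\left\{\frac{\eta}{2\|p\|},\ \frac{\sigma}{2\|p\|},\ \frac{1-t_L}{t_L}\,\frac{\sigma\eta}{\|p\|^2}\right\},$$

*where the last term is omitted if $t_L=0$.*

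**Proof:** Let $0\le t\le\bar t$, and write $w=w(t)$. Note that $t\le 1$, and that the step is feasible by Lemma 4.1. The function $\rho(\cdot)-\sigma\|\cdot\|$ has Lipschitz constant at most 2, and $\|w\|\ge v^{\mathrm T}w=1-t/2$. Lemma 4.1 therefore gives

$$\rho(v(t))-\sigma\|v(t)\|\ \le\ \rho(w)-\sigma\Big(1-\frac t2\Big)+\frac{t^2\|p\|^2}{2\eta}. \tag{5}$$

By (3), it suffices to show that the right-hand side is at most zero.

If $t<2t_L$, then $w$ lies on the segment from $v$, where $\rho\le\sigma$, to $v+t_Lp$, where $\rho=0$. Convexity yields $\rho(w)\le\big(1-\frac{t}{2t_L}\big)\sigma$. The right-hand side of (5) is then at most

$$\frac t2\left(\frac{t\|p\|^2}{\eta}-\frac{1-t_L}{t_L}\,\sigma\right)\le0 .$$

If $t\ge2t_L$, then

$$\rho(w)\le\|w-(v+t_Lp)\|\le \frac{t\|p\|}{2}\le\frac\sigma4,\qquad \frac{t^2\|p\|^2}{2\eta}\le\frac{t\|p\|}{4}\le\frac\sigma8 .$$

The right-hand side of (5) is then at most $\sigma/4-\sigma/2+\sigma/8<0$. $\square$

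### 4.3. The main result

**Theorem 4.1.** *Let $n\ge2$, $\theta\in(0,1]$, $\beta\in(0,1)$ and $K,M\ge1$. Suppose that every direction used in Algorithm 1 satisfies*

$$\frac{t_L}{1-t_L}\le\frac K{\sqrt n},\qquad \|p\|\le M\|v\|. \tag{6}$$

*Then the pair obtained after $k$ iterations satisfies*

$$(x^{(k)})^{\mathrm T}s^{(k)}\le\Big(1-\frac\kappa{\sqrt n}\Big)^k(x^{(0)})^{\mathrm T}s^{(0)},\qquad \kappa:=\frac{\beta(1-\beta)\theta^2}{6KM^2}.$$

*In particular, if $1/\theta$, $1/\beta$, $1/(1-\beta)$, $K$ and $M$ are $\mathcal O(1)$ and $\log\big((x^{(0)})^{\mathrm T}s^{(0)}\big)=\mathcal O(L)$, then the algorithm stops with an optimal pair after $\mathcal O(\sqrt nL)$ iterations.*

**Proof:** By (4) and (6), each of the three terms in Lemma 4.2 is at least $2\kappa/\sqrt n$. Step 3 therefore selects $t\ge\kappa/\sqrt n$, and (2) gives the bound on the gap. The gap is at most $2^{-c_0L}$ as soon as

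$$k\ge\frac{\sqrt n}{\kappa}\,\log\Big(2^{c_0L}\,(x^{(0)})^{\mathrm T}s^{(0)}\Big),$$

and then Step 1 stops the algorithm. $\square$

This is Theorem 4.1 of [10], with explicit constants. The first condition in (6) is written there as $t_L=\mathcal O(1/\sqrt n)$. The two forms agree asymptotically, since $t_L\le K/\sqrt n$ implies $t_L/(1-t_L)\le2K/\sqrt n$ whenever $n\ge4K^2$. For small $n$, form (6) also keeps $t_L$ away from 1. The proof in [10] needs this too, when it bounds its quantity $\gamma_2'$, and Section 5 shows that it cannot be dropped.

## 5. Concluding remarks

The proof is complete, and the following remarks are not needed for it.

**The constants.** In our notation, with $\|v\|=1$, inequality (40) of [10] bounds $t(\theta,\beta)/(1-t(\theta,\beta))$ from below by

$$\min\left\{\frac{(1-\beta)\sigma\cos\delta}{2\|p\|},\ \ \frac{1-t_L}{t_L}\,\frac{(1-\beta)\sigma^2}{2\|p\|^2}\right\}.$$

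From $\cos(\alpha+\delta)=\eta>0$ we get $\sigma\le\cos\alpha$. Hence $(1-\beta)\sigma\cos\delta\le\min\{\eta,\sigma\}$ and, as $\cos\delta\ge1/2$, also $(1-\beta)\sigma/2\le\eta$. The displayed minimum is therefore at most $\bar t$, so Lemma 4.2 implies the original estimate.

**The hypothesis in small dimension.** Take $n=2$, $\theta=1$ and $R=\big(\frac{1+\beta}{1-\beta}\big)^2$. Let $A=(1,1)$, $b=2$, $c=(R,1)^{\mathrm T}$, and start from $x=e$, $s=c$. This point lies on the edge $v_1^2=Rv_2^2$ of $\mathcal N$. At any iterate on this edge, use

$$p=-v+\frac{f-v}{\tau},\qquad f=\frac{\|v\|^2}{e^{\mathrm T}v}\,e,\qquad \tau\ge1 .$$

Then $t_L=\tau/(1+\tau)<1$ and $\|p\|\le2\|v\|$, and

$$v_1(t)^2-Rv_2(t)^2=-\frac t\tau\,f_1v_2\,(R-\sqrt R)+t^2(1+R)\,\Delta x_1\Delta s_1 .$$

At the starting point, $\Delta x_1\Delta s_1\to2R(R-1)/(R+1)^2>0$ as $\tau\to\infty$. By continuity, for iterates near the start and large $\tau$, we have $t(\theta,\beta)=\mathcal O(1/\tau)$, and this step ends on the same edge. Take these steps with $\tau=2^k\tau_0$ in iteration $k$. For large $\tau_0$ all iterates stay near the start, so the gap does not tend to zero.

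**Other regions.** The argument uses only that $\mathcal C$ is a nonzero closed convex cone inside $\mathcal C(\theta)$. Theorem 4.1 therefore holds for any such cone, with $\mathcal N$ its neighborhood of angle $\delta$ and $t_L$ measured to that cone.
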